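# On the limits of blinding against anticipation in stepped wedge cluster randomized trials

Claude

*Autonomous unpublished manuscript*

## Summary

The recommended protection against anticipation in stepped wedge cluster randomized trials (SW-CRTs) is to conceal the adoption dates. However, a waiting cluster knows that its turn will come. We study clusters that hold correct conditional beliefs about their adoption date and respond linearly to those beliefs, with a response that does not grow with lead time. The information they receive is arbitrary. For the Hussey and Hughes estimator in a standard design, with a constant effect and a fixed exchangeable working covariance, we prove that no blinding or disclosure scheme removes even half of the bias that arises when all dates are announced. The bound covers anticipation of every order, and we give the sharp constant for every number of periods. Under first-order anticipation in a standard design, we also find the exact range of the bias for the exposure time indicator model and for decaying working correlation. Both ranges exclude zero. Finally, in a standard Gaussian trial with $Q$ sequences and known covariance, an estimator that is unbiased whatever the clusters know exists if and only if the assumed bound on the order of anticipation is at most $Q-2$. We construct one, show that it has the smallest variance in this class when anticipation is absent, and derive its variance for a constant effect under exchangeable correlation.

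## 1 Introduction

A stepped wedge cluster randomized trial (SW-CRT) moves every cluster from control to treatment at a randomized date. It is usually analyzed with the constant-effect model of Hussey and Hughes [1] (HH) or with the exposure time indicator (ETI) model [2, 3]. Both assume that a cluster is unaffected until its treatment begins.

Wang et al. [4] removed this assumption by adding an anticipation effect to the periods just before adoption. They derived the bias of the HH estimator for a constant anticipation effect of any order, and the bias of the ETI estimator with two sequences. They also computed the variance of an adjusted model, HH-ANT. Their anticipation term is attached to the true adoption date, so it describes clusters that know that date. As the best remedy, they recommend blinding.

Whether this remedy works is a separate question. A blinded cluster that is still waiting, with four sequences left, has a one in four chance of being next. The last sequence knows its date for certain. Concealment therefore spreads anticipation over the waiting clusters. Investigators could also use partial notices or randomized warnings, and clusters may learn things that the investigators never record.

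Beliefs about future treatment have been studied in other settings. Abbring and van den Berg [5] distinguish knowing the distribution of a treatment time from knowing its value. Malani and Reif [6] model outcomes as linear in expected future treatment, and we adopt that form. Duflo et al. [7] warn about expectations in phase-in experiments, and Hennessy and Strebulaev [8] show that random timing does not remove their effects. Piccininni et al. [9] formalize anticipation as the effect of a plan. Gong [10] and Fenaroli [11] bound difference-in-differences estimands under restrictions on anticipation. To our knowledge, none of this work determines how much bias the best disclosure scheme can remove from a randomized rollout.

In this article, we optimize over everything the clusters could know, a viewpoint taken from information design [12, 13]. Under the linear response model of Section 2, our main result is that the HH bias found by Wang et al. for the standard design is correct within a factor of two for every information structure. We then show that other allocations cannot remove the HH bias. For first-order anticipation, we treat the ETI model, decaying correlation and the HH-ANT adjustment. We also construct an estimator that needs no knowledge of what the clusters know.

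The closest probabilistic result is due to Pemantle [14]: the total conditional hazard of a random time is no more variable than a unit exponential, whatever the information. The martingale maximum bounds of Blackwell and Dubins [15] and Dubins and Gilat [16] are also related. These results yield the first-order case of our main bound to leading order as the number of periods grows. The exact bound for finite trials and all orders needs a different argument.

Section 2 gives the model, Section 3 studies bias, and Section 4 develops the robust estimator. Section 5 evaluates the formulas for one trial layout, and Section 6 concludes. Proofs are in Appendices A and B.

## 2 Setting, estimands, and model formulations

### 2.1 Setting and notation

Consider a complete SW-CRT with $I$ clusters, $Q\ge2$ sequences, $J=Q+1$ periods and $K$ individuals per cluster-period. Cluster $i$ is assigned to sequence $T_i\in\{1,\dots,Q\}$ and starts treatment in period $T_i+1$, so that $Z_{ij}=\mathbb 1(T_i<j)$. Assignment is completely randomized with fixed sequence sizes. The design is *standard* if these sizes are equal. Write $n_j=J-j$ for the number of sequences still waiting in period $j$.

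The cluster-period means satisfy

$$\overline Y_{ij}=\beta_j+\delta(j-T_i)Z_{ij}+a_{ij}+e_{ij}. \tag{1}$$

Here $a_{ij}$ is the anticipation effect. The errors have mean zero and are independent of the assignments. The estimand is the time-averaged treatment effect $\Delta=Q^{-1}\sum_{s=1}^Q\delta(s)$, which equals $\delta$ when the effect is constant.

### 2.2 Information and anticipation

We make two assumptions throughout.

**Assumption 1 (information).** What cluster $i$ knows in period $j$ is a $\sigma$-field $\mathcal F_{ij}$, increasing in $j$, with $\{T_i=q\}\in\mathcal F_{ij}$ for $q<j$.

Thus a cluster remembers what it has learned and notices when its treatment starts. We call $(\mathcal F_{ij})$ an *information structure*. It may differ between clusters and may include private messages, rumors and the adoption dates of other clusters.

**Assumption 2 (linear response).** For a *profile* $\gamma_1\ge\dots\ge\gamma_Q\ge0$,

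$$a_{ij}=\sum_{r=1}^Q\gamma_r\,\mathbb P(T_i+1=j+r\mid\mathcal F_{ij}). \tag{2}$$

The profile has *order at most* $\ell$ if $\gamma_r=0$ for $r>\ell$. Negative anticipation is covered by changing the sign of the outcome. Form (2) arises, for example, when preparation has a quadratic cost, a return proportional to $\gamma_r$ if treatment is $r$ periods away, and a linear effect on the outcome.

Two structures serve as benchmarks. Write $\Gamma(n)=\gamma_1+\dots+\gamma_n$, with $\Gamma(0)=0$.

- Under *announcement*, each cluster knows $T_i$ from the outset. The profile $\gamma_r=\gamma\mathbb 1(r\le\ell)$ then gives the models of Wang et al. [4].
- Under *concealment*, $\mathcal F_{ij}=\sigma(Z_{i1},\dots,Z_{ij})$. This is perfect blinding with no advance notice. In a standard design it gives $a_{ij}=(1-Z_{ij})\Gamma(n_j)/n_j$ for $j\le Q$.

By iterated expectation, $\mathbb E(a_{ij})$ does not depend on the information structure. In a standard design,

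$$\mathbb E(a_{ij})=\Gamma(n_j)/Q. \tag{3}$$

Information can move anticipation between waiting clusters, but it cannot change the expected total in any period.

### 2.3 Working models

The working models are fitted by generalized least squares (GLS) with period effects and a fixed working covariance $\mathbf V$ for the cluster-period means. In Section 3, $\mathbf V$ need not be correct. Unless stated otherwise it is exchangeable, $\mathbf V=(\sigma^2/K)\mathbf I+\tau^2\mathbf 1\mathbf 1'$, and we write

$$\phi=\frac{\tau^2}{\tau^2+\sigma^2/K}\in[0,1),\qquad c=\frac{\phi Q}{1+\phi Q}.$$

The HH model has the treatment regressor $Z_{ij}$. The ETI model has one indicator for each exposure time. The HH-ANT model adds $\mathbb 1(T_i=j)$ to HH.

## 3 Behaviors of linear mixed model estimators under arbitrary information

For the estimator under discussion, let $b=\Delta-\mathbb E(\widehat\Delta)$ be its downward bias, with the expectation including the randomization. Let $b_A$ and $b_C$ be its values under announcement and concealment.

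### 3.1 Working model: HH

**Theorem 1.** *In a standard SW-CRT with a constant treatment effect, for every profile and every information structure, the bias of the HH estimator satisfies*

$$\frac{2+\phi Q}{2(1+\phi Q)}\,b_A\ \le\ b\ \le\ b_A, \tag{4}$$

*where*

$$b_A=\frac{6}{Q(Q^2-1)(2-c)}\sum_{r=1}^Q\gamma_r(Q-r+1)\{Q-r-c(r-1)\}.$$

*In particular, $b>b_A/2>0$ whenever $\gamma_1>0$. Both constants in (4) are sharp for every $Q$ and $\phi$. The lower bound is attained by a first-order profile under concealment, where*

$$b_C=\frac{3\gamma_1}{Q+1}. \tag{5}$$

The expression for $b_A$ agrees with Wang et al. [4]. The new statement is (4), which does not follow from (3) alone. The HH estimator gives positive weight to some early control periods of late sequences. One might therefore send warnings to a random set of late clusters, so that their anticipation cancels that of the clusters about to start. Theorem 1 rules out such cancellation. A warning has force only to the extent that it is also sent to clusters that really are about to start.

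Changing the allocation can reduce the bias, but cannot eliminate it.

**Theorem 2.** *Consider any allocation that uses at least two sequences, with a constant treatment effect and $\gamma_1>0$. Let $b_0$ be the bias of the HH estimator with $\phi=0$. Then $b_0$ is positive and does not depend on the information structure. For every $\phi$ and every information structure,*

$$b\ \ge\ \frac{1+\phi}{1+\phi Q}\,b_0\ >\ 0.$$

We next allow the discrete-time decay structure of Kasza et al. [17].

**Theorem 3.** *Consider a standard SW-CRT with a constant treatment effect and first-order anticipation. Fit the constant-effect model with $\mathbf V=(\sigma^2/K)\mathbf I+\tau^2(\varrho^{|j-k|})_{j,k}$, where $\sigma,\tau>0$ and $0<\varrho<1$. For every information structure,*

$$2\gamma_1/Q\ \le\ b_C\ \le\ b\ \le\ b_A.$$

### 3.2 Working model: ETI

**Theorem 4.** *In a standard SW-CRT with arbitrary effects $\delta(s)$ and first-order anticipation, for every information structure, the bias of the ETI estimator of $\Delta$ satisfies*

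$$3\gamma_1/(Q+1)\ \le\ b_C\ \le\ b\ \le\ b_A.$$

For first-order anticipation, Theorems 1, 3 and 4 show that concealment is exactly the best scheme for these unadjusted analyses. They also show that it leaves a bias that does not shrink with the number of clusters.

### 3.3 Working model: HH-ANT

One might conceal the dates and also fit HH-ANT as a safeguard. Let $H_Q=\sum_{n=1}^Q1/n$.

**Proposition 1.** *In a standard SW-CRT with a constant treatment effect and first-order anticipation, the bias of the HH-ANT estimator under concealment is*

$$b_C=3\gamma_1\,\frac{2-c-2(H_Q-1)/(Q-1)}{(Q+1)(2-c)-3}.$$

For $\gamma_1>0$, the ratio of this bias to (5) tends to one as $Q\to\infty$. Under concealment, all waiting clusters have the same anticipation effect in a given period. Comparing those about to start with those starting later therefore reveals nothing.

## 4 Estimation and variance formulas when the information is unknown

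In this section, unless stated otherwise, the design is standard. The error vectors are independent $\mathcal N(\mathbf 0,\mathbf V)$, with $\mathbf V$ known and positive definite, and are independent of the assignments and the information. The analyst observes only assignments and outcomes. The effect may be modeled as constant or as depending on exposure time.

Fix $\ell\ge1$. Call an estimator of $\Delta$ *information-robust* if it is unbiased for all period and treatment effects, all profiles of order at most $\ell$, and all information structures.

Equation (3) suggests a construction. Let $\overline Y_j(q)$ be the mean of sequence $q$ in period $j$. Whatever the clusters know,

$$\mathbb E\Big\{\frac1{n_j}\sum_{q\ge j}\overline Y_j(q)\Big\}=\beta_j+\frac{\Gamma(n_j)}{n_j},\qquad j\le Q. \tag{6}$$

The *pooled-control estimator* $\widehat\Delta^{\rm PC}$ keeps the treated sequence-period means and replaces the control means in each period by their average. It then applies GLS to these data, using their induced covariance and the mean model (6), with $\gamma_1,\dots,\gamma_\ell$ unrestricted.

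**Theorem 5.**

*(a) An information-robust estimator exists if and only if $\ell\le Q-2$. In that case $\widehat\Delta^{\rm PC}$ is one.*

*(b) Let $\ell\le Q-2$. When the true profile is zero, no information-robust estimator, linear or not, has smaller variance than $\widehat\Delta^{\rm PC}$.*

*(c) Let $\ell\le Q-2$. If all clusters share the same information, the distribution of $\widehat\Delta^{\rm PC}$ is normal and depends on neither that information nor the profile.*

**Theorem 6.** *Suppose the effect is modeled as constant, $\mathbf V$ is exchangeable and $\ell\le Q-2$. If the profile is zero or information is shared, then $\mathbb V(\widehat\Delta^{\rm PC})=Q\sigma^2/(IK\mathcal J_\ell)$, where*

$$\mathcal J_\ell=\min\sum_{k=1}^{Q-1}\frac1{k(k+1)}\Big\{\sum_{n=0}^kx_n^2-\frac{\phi}{1+\phi k}\Big(\sum_{n=0}^kx_n\Big)^2\Big\}. \tag{7}$$

*The minimum is over sequences with $x_0=0$ and $x_{n+1}-x_n=1$ for $n\ge\ell$. With $\omega_k=1/(1+\phi k)$ and sums over $1\le k\le Q-1$,*

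$$\mathcal J_1=\frac{(Q-1)(Q-2)}{24}+\frac14\Big\{\sum(k+1)\omega_k-\frac{(\sum\omega_k)^2}{\sum\omega_k/(k+1)}\Big\}. \tag{8}$$

*For fixed $\ell$ and $\phi>0$, the ratio of this variance to the HH variance without anticipation tends to $2$ as $Q\to\infty$.*

The corresponding ratio for HH-ANT tends to one [4]. In a long trial, the main cost thus comes from not knowing what the clusters know. Announcing the dates avoids that cost, as the following elementary observation makes precise.

**Proposition 2.** *Fix any design and loss function, and allow randomized estimators. Consider a protocol whose recorded messages are generated from the assignments and independent randomization. Suppose clusters may hold any information that includes their messages. Then the minimax risk of the protocol, over parameters and such information, is at least that of announcement.*

## 5 An illustration with the REDAPS layout

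The REDAPS trial analyzed in [4] had $Q=11$ sequences. Table 1 evaluates our formulas for that layout, with equal cluster-period sizes, a constant effect and first-order anticipation. It is not a reanalysis of the trial data.

**Table 1.** Bias as a multiple of $\gamma_1$, and variance relative to HH at $\gamma_1=0$.

| $\phi$ | HH bias, announced | HH bias, concealed | HH-ANT bias, concealed | HH-ANT variance | Pooled-control variance |
|---|---|---|---|---|---|
| 0 | 0.250 | 0.250 | 0.228 | 1.14 | 2.62 |
| 0.5 | 0.433 | 0.250 | 0.207 | 1.28 | 2.37 |
| 0.8 | 0.454 | 0.250 | 0.205 | 1.29 | 2.42 |

At $\phi=0.8$, every information structure leaves an HH bias between $0.250\gamma_1$ and $0.454\gamma_1$. Announcing the dates and fitting HH-ANT removes the bias for a 29% increase in variance. Removing it without knowing the clusters' information costs 142%.

## 6 Concluding remarks

Within model (2), blinding does not justify an assumption of no anticipation. If anticipation is a serious concern and its order can be bounded, there is a case for announcing the dates and adjusting for them. For a trial with uncertain blinding, Theorems 1, 3 and 4 give sensitivity ranges, and the pooled-control estimator gives an unbiased analysis when $\ell\le Q-2$.

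The results have several limitations. First, they assume correct beliefs and a linear response. If a first-order response to probability $p$ is $g(p)$, with $g(0)=0$, the HH bias under concealment in a standard design is

$$\sum_{n=1}^{Q-1}\frac{6n(Q-n)}{Q(Q^2-1)}\,g(1/n).$$

With $g(1)=\gamma_1$, this is at least (5) for concave $g$. It is only $6\gamma_1/\{Q(Q+1)\}$ if clusters react to certainty alone.

Second, the factor of two is proved for the HH estimator in the standard design with exchangeable working covariance. Theorems 3 and 4 cover first-order anticipation only. Third, we treat the working covariance as fixed. Finally, private information can change the variance of $\widehat\Delta^{\rm PC}$ when the profile is nonzero, although the estimator remains unbiased.

## Appendix A. Proofs for Section 3

### A.1 A bias identity

After eliminating the period effects, each estimator has the form $I^{-1}\sum_i\mathbf w(T_i)'\overline{\mathbf Y}_i$. Its bias is the average over clusters of $-\mathbb E\{\mathbf w(T_i)'\mathbf a_i\}$. It suffices to bound this quantity for one cluster, so we drop $i$. Assumption 1 gives $a_jZ_j=0$.

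Let $\overline Z_j=\mathbb P(T<j)$, $\Lambda=\sum_ja_j$ and $\kappa=c/Q$. The exchangeable $\mathbf V^{-1}$ is proportional to $\mathbf W=\mathbf I-\kappa\mathbf 1\mathbf 1'$. The HH weights are $\mathbf W(\mathbf Z-\overline{\mathbf Z})/\mathcal I$, where $\mathcal I=\mathbb E\{(\mathbf Z-\overline{\mathbf Z})'\mathbf W(\mathbf Z-\overline{\mathbf Z})\}>0$. Since $\mathbf 1'\mathbf Z=J-T$,

$$b=\frac{\sum_j\overline Z_j\,\mathbb E(a_j)-\kappa\operatorname{Cov}(T,\Lambda)}{\mathcal I},\qquad \mathcal I=\sum_j\overline Z_j(1-\overline Z_j)-\kappa\mathbb V(T). \tag{A1}$$

In a standard design, $\mathcal I=(Q^2-1)(2-c)/(12Q)$.

Every profile is a nonnegative combination of the flat profiles $\gamma_r=\mathbb 1(r\le\ell)$, $1\le\ell\le Q$. The inequalities in Theorems 1 and 2 are linear in the profile, so it suffices to treat flat profiles. For these,

$$a_j=\mathbb E(A_j\mid\mathcal F_j),\qquad A_j=\mathbb 1(j\le T<j+\ell).$$

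### A.2 Proof of Theorem 1

Let $M_j=\mathbb E(T\mid\mathcal F_j)$. By (A1), $Q\mathcal I\,b=N(c)-cS$, where

$$N(c)=\sum_j\mathbb E\big[A_j\{j-1-c(T-\mathbb ET)\}\big]=\frac1{2Q}\sum_{r=1}^{\ell}(Q-r+1)\{Q-r-c(r-1)\},$$

$$S=\sum_j\mathbb E\{T(a_j-A_j)\}=\sum_j\mathbb E\{A_j(M_j-T)\}.$$

Announcement gives $S=0$ and hence the formula for $b_A$. We will prove

$$0\le S\le N(1)/2. \tag{A2}$$

Since $N(1)\le N(c)$, this gives $(1-c/2)b_A\le b\le b_A$, which is (4).

*Step 1: the lower bound on $S$.* The $j$th term of $S$ equals $-\mathbb E\{\operatorname{Cov}(A_j,T\mid\mathcal F_j)\}$. The event $\{T\ge j\}$ belongs to $\mathcal F_j$. On this event $A_j$ is a nonincreasing function of $T$, and off it $A_j=0$. The conditional covariance is therefore nonpositive, and $S\ge0$.

*Step 2: a one-step inequality.* If $n_j\le\ell$, then $A_j=\mathbb 1(T\ge j)$ is $\mathcal F_j$-measurable, and the $j$th term of $S$ vanishes. For $1\le j\le Q$, put

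$$m_j=\mathbb E(T\mid T\ge j)=\frac{Q+j}2,\qquad D_j=\mathbb 1(T\ge j)(M_j-m_j),\qquad U_j=\mathbb E(D_j^2).$$

For $j\le Q-\ell$, we have $\mathbb E\{A_j(m_j-T)\}=\ell(n_j-\ell)/(2Q)$. Hence

$$S=S_0+\sum_{j=1}^{Q-\ell}\mathbb E(A_jD_j),\qquad S_0=\frac{\ell(Q-\ell)(Q-\ell+1)}{4Q}. \tag{A3}$$

For such $j$, let $t_j=j+(\ell-1)/2$. On $\{T\ge j\}$,

$$T-m_j=A_j(T-t_j)+\mathbb 1(T\ge j+\ell)(T-m_{j+\ell})+\frac\ell2-\frac{n_j}2A_j.$$

Multiply by $D_j$ and take expectations. Since $\mathbb E(D_j)=0$ and $D_j$ is measurable with respect to both $\mathcal F_j$ and $\mathcal F_{j+\ell}$,

$$U_j=\mathbb E(D_jR_j)-\frac{n_j}2\mathbb E(A_jD_j),\qquad R_j=A_j(T-t_j)+D_{j+\ell}.$$

The two terms of $R_j$ have disjoint supports, so $\mathbb E(R_j^2)=\ell(\ell^2-1)/(12Q)+U_{j+\ell}$. Using $2D_jR_j\le D_j^2+R_j^2$, we obtain

$$\mathbb E(A_jD_j)\le\frac1{n_j}\Big\{U_{j+\ell}-U_j+\frac{\ell(\ell^2-1)}{12Q}\Big\}. \tag{A4}$$

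*Step 3: summation.* Sum (A4) over $j\le Q-\ell$. If $n_j>\ell$, the coefficient of $U_j$ is at most $1/(n_j+\ell)-1/n_j<0$. If $n_j\le\ell$, it is at most $1/(2n_j)$, and Jensen's inequality gives

$$U_j\le\mathbb E\{\mathbb 1(T\ge j)(T-m_j)^2\}=\frac{n_j(n_j^2-1)}{12Q}.$$

The $U$ terms thus contribute at most $\sum_{n=1}^\ell(n^2-1)/(24Q)\le\ell(\ell^2-1)/(24Q)$. Also $\sum_{j\le Q-\ell}1/n_j\le(Q-\ell)/(\ell+1)$. Therefore

$$S\le S_0+\frac{\ell(\ell-1)(2Q-\ell+1)}{24Q}.$$

Direct summation gives

$$\frac{N(1)}2=S_0+\frac{\ell(\ell-1)(3Q-2\ell+1)}{24Q}>0.$$

As $\ell\le Q$, this proves (A2). It also shows that $b_A>0$.

*Step 4: sharpness.* Under concealment every $D_j$ is zero. For $\ell=1$, (A3) gives $S=(Q-1)/4=N(c)/2$. This is equality in the lower bound of (4), and it gives (5). Announcement attains the upper bound. ∎

### A.3 Proof of Theorem 2

**Lemma 1.** *Let $B_0,\dots,B_m$ partition the sample space. Let $\mathcal G_0\subset\dots\subset\mathcal G_m$ be $\sigma$-fields with $\mathcal G_0$ trivial and $B_s\in\mathcal G_t$ for $s<t$. Then $L=\sum_t\mathbb P(B_t\mid\mathcal G_t)$ satisfies*

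$$\mathbb E(L-1)^+\le\sum_{s<t}\mathbb P(B_s)\mathbb P(B_t).$$

*Proof.* Put $p_t=\mathbb P(B_t\mid\mathcal G_t)$, $L_t=\sum_{s\ge t}p_s$, $E_t=\bigcup_{s\ge t}B_s\in\mathcal G_t$, and

$$g_t=\sum_{t\le s<s'}\mathbb P(B_s\mid\mathcal G_t)\,\mathbb P(B_{s'}\mid\mathcal G_t).$$

We show by backward induction that, for every $\mathcal G_t$-measurable $y\in[0,1]$,

$$\mathbb E\{\mathbb 1_{E_t}(y-L_t)^+\mid\mathcal G_t\}\le y\,g_t. \tag{A5}$$

Both sides vanish off $E_t$, so we work on $E_t$. For $t=m$ we have $L_m=1$, and (A5) holds.

For $t<m$, let $z=(y-p_t)^+\le y(1-p_t)$. On $B_t$ we have $L_t=p_t$, and on $E_{t+1}$ we have $(y-L_t)^+=(z-L_{t+1})^+$. By induction, the left side of (A5) is at most

$$z\{p_t+\mathbb E(g_{t+1}\mid\mathcal G_t)\}\le y(1-p_t)\{p_t+\mathbb E(g_{t+1}\mid\mathcal G_t)\}.$$

For $s>t$, the variable $\mathbb P(B_s\mid\mathcal G_{t+1})$ vanishes off $E_{t+1}$. The Cauchy–Schwarz inequality gives

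$$\mathbb P(B_s\mid\mathcal G_t)^2\le(1-p_t)\,\mathbb E\{\mathbb P(B_s\mid\mathcal G_{t+1})^2\mid\mathcal G_t\}.$$

Since $2g_{t+1}=\mathbb 1_{E_{t+1}}-\sum_{s>t}\mathbb P(B_s\mid\mathcal G_{t+1})^2$, it follows that

$$2(1-p_t)\mathbb E(g_{t+1}\mid\mathcal G_t)\le(1-p_t)^2-\sum_{s>t}\mathbb P(B_s\mid\mathcal G_t)^2=2\{g_t-p_t(1-p_t)\}.$$

This proves (A5). Take $t=0$ and $y=1$. Finally, $\mathbb E(L)=1$ gives $\mathbb E(L-1)^+=\mathbb E(1-L)^+$. ∎

Now take a flat profile of order $\ell$. For $h\in\{1,\dots,\ell\}$, let $j_1<\dots<j_m$ be the periods in $\{1,\dots,Q\}$ congruent to $h$ modulo $\ell$. Apply Lemma 1 with

$$B_0=\{T<h\},\qquad B_t=\{j_t\le T<j_t+\ell\},\qquad \mathcal G_t=\mathcal F_{j_t}\quad(t\ge1).$$

Then $L=\mathbb P(B_0)+\sum_ta_{j_t}$, and

$$\operatorname{Cov}\Big(T,\sum_ta_{j_t}\Big)=\mathbb E\{(T-1)(L-1)\}\le(Q-1)\mathbb E(L-1)^+\le(Q-1)\sum_t\overline Z_{j_t}\mathbb E(a_{j_t}).$$

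Summing over $h$ gives $\operatorname{Cov}(T,\Lambda)\le(Q-1)\sum_j\overline Z_j\mathbb E(a_j)$. The last sum does not depend on the information, and it is positive when two sequences are used. The theorem follows from (A1), because $1-\kappa(Q-1)=(1+\phi)/(1+\phi Q)$ and $\mathcal I$ is largest at $\phi=0$. ∎

### A.4 An extremal property of concealment

From here on, $T$ is uniform and $p_j=\mathbb P(T=j\mid\mathcal F_j)$.

**Lemma 2.** *Let $f$ be nondecreasing and concave on $\{1,\dots,Q\}$, and let $0\le u_1\le\dots\le u_Q$. Then $\sum_ju_j\mathbb E\{p_jf(T)\}$ is minimized by announcement and maximized by concealment.*

*Proof.* Since $p_j=0$ on $\{T<j\}$, we have $\mathbb E\{p_jf(T)\}\ge f(j)/Q$, with equality under announcement.

For the maximum, continuity lets us assume that $f$ is strictly increasing. Redefine

$$m_j=\mathbb E\{f(T)\mid T\ge j\},\qquad D_j=\mathbb 1(T\ge j)\big[\mathbb E\{f(T)\mid\mathcal F_j\}-m_j\big],\qquad U_j=\mathbb E(D_j^2).$$

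Then $\mathbb E\{p_jf(T)\}=m_j/Q+\mathbb E\{\mathbb 1(T=j)D_j\}$. We always have $D_Q=0$, and under concealment every $D_j$ is zero.

For $j<Q$, put $\eta_j=m_{j+1}-f(j)>0$. On $\{T\ge j\}$,

$$f(T)-m_j=\mathbb 1(T>j)\{f(T)-m_{j+1}\}+(m_{j+1}-m_j)-\eta_j\mathbb 1(T=j).$$

Multiplying by $D_j$ and taking expectations gives

$$\eta_j\mathbb E\{\mathbb 1(T=j)D_j\}=\mathbb E(D_jD_{j+1})-U_j\le(U_{j+1}-U_j)/2.$$

Now $\eta_j$ is the average of $f(j+k)-f(j)$ over $1\le k\le Q-j$. Increasing $j$ removes the largest term and, by concavity, increases none of the others. So $u_j/\eta_j$ is nondecreasing. Summation by parts, with $U_j\ge0$ and $U_Q=0$, gives $\sum_{j<Q}(u_j/\eta_j)(U_{j+1}-U_j)\le0$. ∎

### A.5 Proof of Theorem 3

Let $\nu=K/\sigma^2$, and let $\mathbf P$ be the inverse of $\tau^2(\varrho^{|j-k|})$. This matrix is tridiagonal, with a constant negative off-diagonal entry $-\xi$ and positive row sums. With $\mathbf R=(\nu\mathbf I+\mathbf P)^{-1}$,

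$$\mathbf V^{-1}=\nu\mathbf I-\nu^2\mathbf R=\nu\mathbf R\mathbf P.$$

Let $\mathbf u$ solve the first $J-1$ rows of $(\nu\mathbf I+\mathbf P)\mathbf u=\mathbf 0$, with $u_1=1$. Setting $u_0=u_1$, row $j$ reads

$$\xi(u_{j+1}-u_j)=\xi(u_j-u_{j-1})+\{\nu+(\mathbf P\mathbf 1)_j\}u_j.$$

Hence $\mathbf u$ is positive and increasing. The same recurrence gives $R_{jk}=u_jR_{1k}$ for $j\le k$. By symmetry and time reversal, $R_{1k}$ is a multiple of $u_{J+1-k}$, and the multiple is positive because $R_{11}>0$.

It follows that $(\mathbf V^{-1})_{jk}=-u_jv_k$ for $j<k$, with $\mathbf v$ positive and decreasing. Also $\mathbf V^{-1}\mathbf 1=\nu\mathbf R\mathbf P\mathbf 1$ has positive entries.

On $\{T\ge j\}$, we have $(\mathbf V^{-1}\mathbf Z)_j=u_jf(T)$, where $f(q)=-\sum_{k>q}v_k$ is increasing and concave. Define $\mathcal I$ as before, with $\mathbf V^{-1}$ in place of $\mathbf W$. Then

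$$\mathcal I\,b=\overline{\mathbf Z}'\mathbf V^{-1}\mathbb E(\mathbf a)-\gamma_1\sum_ju_j\mathbb E\{p_jf(T)\}.$$

The first term does not depend on the information, so Lemma 2 gives $b_C\le b\le b_A$.

Under concealment,

$$b_C=\gamma_1\sum_{j=2}^Q\frac{\pi_j}{n_j},\qquad \pi_j=\frac{\operatorname{Cov}\{Z_j,(\mathbf V^{-1}\mathbf Z)_j\}}{\mathcal I},\qquad\sum_{j=2}^Q\pi_j=1.$$

Because $\operatorname{Cov}(Z_j,Z_k)\le\mathbb V(Z_j)$ and the off-diagonal entries of $\mathbf V^{-1}$ are negative, $\mathcal I\pi_j\ge\mathbb V(Z_j)(\mathbf V^{-1}\mathbf 1)_j\ge0$.

The vectors $(Z_j)$ and $(1-Z_{J+1-j})$ have the same law, so $\pi_j=\pi_{J+1-j}$. Since $n_j+n_{J+1-j}=Q$, we get $\sum_j\pi_jn_j=Q/2$. Jensen's inequality gives $b_C\ge2\gamma_1/Q$. ∎

### A.6 Proof of Theorem 4

Let $X_{js}=\mathbb 1(T=j-s)$ and $\mathbf M=\mathbb E\{(\mathbf X-\mathbb E\mathbf X)'\mathbf W(\mathbf X-\mathbb E\mathbf X)\}$. This matrix is positive definite. Indeed, if $\mathbf X\mathbf d$ is the same for $T=1$ and $T=2$, then $d_1=0$ and $d_s=d_{s-1}$ for all $s\ge2$. The ETI weights are

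$$\mathbf w=\mathbf W(\mathbf X-\mathbb E\mathbf X)\mathbf d,\qquad\mathbf M\mathbf d=\mathbf 1/Q.$$

Counting cells gives

$$M_{st}=\mathbb 1(s=t)\frac{n_s}Q-\frac{n_{\max(s,t)}}{Q^2}-\kappa\Big\{\frac{n_{\max(s,t)}}Q-\frac{n_sn_t}{Q^2}\Big\}.$$

The off-diagonal entries are nonpositive. A symmetric positive definite matrix with this property has an entrywise nonnegative inverse, so $\mathbf d\ge\mathbf 0$.

Put $G(k)=d_1+\dots+d_k$, $G(0)=0$ and $\overline G_n=n^{-1}\sum_{k=1}^nG(k)$. Row $s$ of $\mathbf M\mathbf d=\mathbf 1/Q$ becomes

$$d_s=\frac1{n_s}+\Big(\frac1Q+\kappa\Big)\frac1{n_s}\sum_{k=s}^QG(k)-\kappa\overline G_Q.$$

As $G$ is nondecreasing, the right side increases with $s$. Thus $G$ is convex. On $\{T\ge j\}$,

$$-w_j=G(j-1)/Q+\kappa\{G(J-T)-\overline G_Q\}. \tag{A6}$$

Lemma 2, with $u_j=1$ and $f(q)=-G(J-q)$, gives $b_C\le b\le b_A$.

It remains to bound $b_C$. For $n=n_j$, (A6) gives $\mathbb E\{-w_j\mathbb 1(T\ge j)\}=nx_n$, where

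$$x_n=\frac1Q\Big\{\frac{G(Q-n)}Q-\kappa(\overline G_Q-\overline G_n)\Big\},\qquad x_Q=0.$$

Hence $b_C=\gamma_1\sum_nx_n$. Since $\mathbb E(w_j)=0$ and the estimator is unbiased for a constant unit effect without anticipation, $\sum_nnx_n=\sum_j\mathbb E(w_jZ_j)=1$.

Convexity of $G$ makes $G(k)/k$ nondecreasing. It also makes $\overline G_n$ convex. To see this, write $G$ as a nonnegative combination of the functions $(k-h)^+$, $h\ge0$. The running average of each is zero for $n\le h$ and equals $\{n-2h+1+h(h-1)/n\}/2$ for $n\ge h$. This is convex in $n$.

It follows that $y_n=x_n/(Q-n)$ is nonincreasing for $n<Q$. Now

$$\sum_nx_n-\frac3{Q+1}=\sum_{n=1}^{Q-1}y_n\,(Q-n)\Big(1-\frac{3n}{Q+1}\Big).$$

The coefficients of $y_n$ sum to zero, and they are first nonnegative and then nonpositive. The right side is therefore nonnegative. ∎

### A.7 Proof of Proposition 1

Let $A_j=\mathbb 1(T=j)$ and $\langle\mathbf x,\mathbf y\rangle=\mathbb E\{(\mathbf x-\mathbb E\mathbf x)'\mathbf W\mathbf y\}$. Since $\mathbf 1'\mathbf A=1$, we have $\langle\mathbf A,\mathbf y\rangle=\sum_j\operatorname{Cov}(A_j,y_j)$. Under concealment,

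$$\langle\mathbf A,\mathbf A\rangle=\frac{Q-1}Q,\quad\langle\mathbf A,\mathbf Z\rangle=-\frac{Q-1}{2Q},\quad\langle\mathbf A,\mathbf a\rangle=\gamma_1\frac{H_Q-1}Q,\quad\langle\mathbf Z,\mathbf a\rangle=-\frac{3\gamma_1\mathcal I}{Q+1}.$$

The last identity is (5). The residual of $\mathbf Z$ on $\mathbf A$ is $\mathbf Z+\mathbf A/2$, so

$$b_C=-\frac{\langle\mathbf Z+\mathbf A/2,\mathbf a\rangle}{\mathcal I-(Q-1)/(4Q)}.$$

Substitution gives the result. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 5

Let $\mathcal L$ be the space of sequence-by-period arrays spanned by the following terms:

- the period indicators and the treatment regressors;
- the terms $\mathbb 1(q\ge j)\min(r,n_j)/n_j$ for $1\le r\le\ell$, taken as zero in period $J$;
- all contrasts among the control cells of a single period.

Pooling removes exactly the last group. Hence $\widehat\Delta^{\rm PC}$ is the GLS estimator for the mean space $\mathcal L$.

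(a) Suppose $\ell\ge Q-1$. Take concealment and $\gamma_r=\gamma\mathbb 1(r\le Q-1)$. Then $a_{i1}$ is constant and $a_{ij}=\gamma(1-Z_{ij})$ for $j\ge2$. The data have the same law as in a trial with no anticipation, effects $\delta(s)-\gamma$ and shifted period effects. No estimator is unbiased in both trials.

Suppose $\ell\le Q-2$, and consider parameters that give the zero array. Comparing sequence $j-1$ with the pooled controls in period $j$ gives $n\delta(1)=\Gamma(n)$ for $1\le n\le Q-1$. Since $\Gamma(Q-2)=\Gamma(Q-1)$, we get $\delta(1)=0$. Period $J$ then gives $\delta(s)=0$ for all $s$. So $\Delta$ is estimable. By (6), the array $\mathbb E\{\overline Y_j(q)\}$ lies in $\mathcal L$, with the true treatment effects, under every information structure. The estimator is therefore unbiased.

(b) Fix the period and treatment effects, and let $\mathbb E_0$ denote expectation at the zero profile. For an array $x$ with rows $\mathbf x(q)$, define

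$$\mathcal S(x)=\sum_i\mathbf x(T_i)'\mathbf V^{-1}\mathbf e_i.$$

Shifting the means by $tx$ gives a Gaussian likelihood ratio $L_t$ with $(L_t-1)/t\to\mathcal S(x)$ in $L^2$ as $t\downarrow0$. Let $\widetilde\Delta$ be information-robust with finite variance. If the shift $tx$ is allowed by the model for all $t>0$, unbiasedness of both estimators gives

$$\mathbb E_0\{(\widetilde\Delta-\widehat\Delta^{\rm PC})\,\mathcal S(x)\}=0. \tag{B1}$$

The allowed shifts span $\mathcal L$. Period and treatment shifts give the first group of terms. Concealment with flat profiles gives the second.

For the third group, fix $j<k\le Q$ and a first-order profile. Tell every cluster its sequence, except that clusters in sequences $j$ and $k$ are told only "$j$ or $k$" until period $j+1$. The resulting array differs from that of announcement only by moving $\gamma_1/2$ from sequence $j$ to sequence $k$ in period $j$. These differences span the control contrasts.

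By linearity, (B1) holds on all of $\mathcal L$. The GLS error $\widehat\Delta^{\rm PC}-\Delta$ equals $\mathcal S(x)$ for some $x\in\mathcal L$. Hence

$$\mathbb V_0(\widetilde\Delta)=\mathbb V_0(\widehat\Delta^{\rm PC})+\mathbb V_0(\widetilde\Delta-\widehat\Delta^{\rm PC}).$$

(c) If $\mathcal F_{ij}=\mathcal F_j$ for all $i$, then $\sum_i\mathbb P(T_i=q\mid\mathcal F_j)=I/Q$ almost surely. The realized average anticipation among the controls is then exactly $\Gamma(n_j)/n_j$. The estimation error is a fixed linear function of the sequence means of the Gaussian errors. ∎

### B.2 Proof of Theorem 6

For $k=1,\dots,Q-1$ and $q=Q-k$, form the Helmert contrasts

$$C_{kj}=k\overline Y_j(q)-\sum_{q'>q}\overline Y_j(q').$$

At the zero profile, the vectors $\mathbf C_k$ are independent, with covariances $k(k+1)(Q/I)\mathbf V$. They are also independent of the overall period means, which are absorbed by the period effects.

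For fixed $j$, the $C_{kj}$ with $q\ge j$ form a basis of the control contrasts, so pooling discards them. For fixed $k$, the remaining $k+1$ coordinates have $n_j=0,\dots,k$ and model means $n_j\delta-\Gamma(n_j)$. Their precision matrix is

$$\frac{IK}{Q\sigma^2k(k+1)}\Big(\mathbf I-\frac\phi{1+\phi k}\mathbf 1\mathbf 1'\Big).$$

The information for $\delta$ is the residual squared norm of its regressor $n$ after regression on $\Gamma(n)$. With $x_n=n-\Gamma(n)$, this gives (7). Theorem 5(c) extends the formula to shared information.

For $\ell=1$, the nuisance regressor is $\mathbb 1(n\ge1)$. In the quadratic form (7), the squared norm of $n$, the cross product, and the squared norm of the nuisance regressor are

$$\sum_k\Big\{\frac{k-1}{12}+\frac{(k+1)\omega_k}4\Big\},\qquad\sum_k\frac{\omega_k}2,\qquad\sum_k\frac{\omega_k}{k+1}.$$

This gives (8).

For the limit, taking $x_n=n$ gives $\mathcal J_\ell\le Q^2/24+O(Q)$. Conversely, $\phi/(1+\phi k)\le1/(k+1)$. So for $k\ge\ell$, the expression in braces in (7) is at least the centered sum of squares of $x_\ell,\dots,x_k$, which is $(k-\ell)(k-\ell+1)(k-\ell+2)/12$. Thus $\mathcal J_\ell\sim Q^2/24$. The corresponding HH quantity is $Q\mathcal I=(Q^2-1)(2-c)/12\sim Q^2/12$. ∎

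### B.3 Proof of Proposition 2

Under the given protocol, one permitted structure lets every cluster learn its date at the outset. Assignments and outcomes then have the same law as under announcement. An analyst of the announced trial can simulate the protocol's messages from the assignments and apply any estimator designed for that protocol. Its risk equals the risk of that estimator under this permitted structure. After announcement, further information cannot change $a_{ij}$. Taking the supremum over parameters and the infimum over estimators proves the claim. ∎
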